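# Nearly Minimax Regularized Off-Policy TD-Learning in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The RO-TD algorithm of Liu, Mahadevan and Liu converges almost surely, over a compact set, to a minimizer of $\|Ax-b\|_m+\rho\|x\|_1$, where $Ax=b$ is the linear equation of TDC. With $d$ features and $N$ samples, standard saddle-point and plug-in analyses give excess loss $\tilde O(d^{1/m}/\sqrt N)$ on the unit $l_1$ ball. We present a debiased variant of RO-TD with $O(d)$ memory and $O(d)$ time per sample. We assume i.i.d. samples, bounded rewards and features, and a known bound $\kappa\le d$ on the eigenvalues of the feature second-moment matrices. For each fixed $1\le m<\infty$, the excess loss on an $l_1$ ball of radius $R$ is $\tilde O((1+R)D^{1/m}/\sqrt N)$ for an explicit $D\le d$. For even integers $m$ we obtain $D=\min\{d,\kappa N,\sqrt{\kappa d}+\kappa\sqrt N\}$, and for other $m>2$ we obtain $D=\min\{d,\kappa N\}$. For $R=1$ and the worst-case $\rho$, no estimator improves these rates by more than logarithmic factors. An anytime version needs no radius and converges almost surely to the set of unconstrained minimizers.

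## 1 Introduction

Temporal-difference (TD) learning estimates value functions from observed transitions, but it can diverge when these are sampled off-policy. Gradient TD methods such as TDC [2] restore convergence at a cost linear in the number of features. To add feature selection, Liu, Mahadevan and Liu [1] wrote TDC as a linear equation $Ax=b$ and proposed minimizing $\|Ax-b\|_m+\rho\|x\|_1$ with a saddle-point method, RO-TD. Their main result, Proposition 1 of [1], gives almost sure convergence of the averaged iterates. It assumes compact domains and provides no rate.

Much has since been proved about related methods. Finite-sample saddle-point bounds for gradient TD were given in [3] and extended to Markov data in [4]. Bounded domains were removed from saddle-point analyses in [5, 6]. Recent work treats singular systems [7] and unprojected TDC with eligibility traces [8]. For the loss of [1], the best general rate we know comes from stochastic mirror descent [9], which specializes to $\tilde O(d^{1/m}/\sqrt N)$ on the unit $l_1$ ball. The closest statistical analysis is that of Pires and Szepesvári [10]. They study the batch plug-in estimator for $m=2$, and their bounds scale with the errors in the empirical $A$ and $b$. These errors can be of order $\sqrt{d/N}$ even for orthonormal features.

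This paper shows that these rates can be improved polynomially when the features are weakly correlated, without giving up linear complexity. For bounded i.i.d. data and each finite $m$, we determine the minimax rate up to logarithms, on the unit $l_1$ ball and in the worst case over $\rho$. The rate depends on whether $m$ is an even integer. For example, take $m=2$, the value used in the experiments of [1], with $\kappa=1$ and $N=d$. The earlier bounds do not tend to zero, whereas the minimax rate is $\tilde\Theta(d^{-1/4})$.

Several ideas come from earlier work. The distinction between even and non-even exponents was discovered for *estimating* a norm by Lepski, Nemirovski and Spokoiny [11], using unbiased polynomial estimators and moment matching; see also [12, 13]. Removing the product of a sample with itself underlies jackknife instrumental variables [14] and the $l_1$ regularized cross-moment estimator of [15]. Taking the dual variable to be the gradient of a potential is standard in approachability [16]. Our contribution is a one-pass method that *optimizes* a debiased norm along adaptively chosen iterates, together with matching lower bounds for the optimization problem.

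Section 2 recalls the RO-TD problem, and Section 3 collects the tools we use. Section 4 describes the algorithm. Section 5 states the guarantees, and Section 6 compares them with earlier rates. Complete proofs are in the supplementary material.

## 2 Reinforcement Learning and the RO-TD Algorithm

Consider a Markov reward process with discount factor $\gamma\in[0,1)$ and a linear value function $\phi(s)^T\theta$. A sample consists of the features $\phi_t\in\mathbb R^d$ of a state, the reward $r_t$, and the features $\phi_t'$ of its successor under the target policy. The sampling distribution of the state is arbitrary.

TDC uses an auxiliary vector $w$ and a stepsize ratio $\eta>0$. With $x=[w;\theta]$, its update direction is $b_t-A_tx$, where

$$
A_t=\begin{bmatrix}\eta\phi_t\phi_t^T&\eta\phi_t(\phi_t-\gamma\phi_t')^T\\ \gamma\phi_t'\phi_t^T&\phi_t(\phi_t-\gamma\phi_t')^T\end{bmatrix},\qquad b_t=\begin{bmatrix}\eta r_t\phi_t\\ r_t\phi_t\end{bmatrix}. \tag{1}
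$$

Let $A=\mathbb E A_t$ and $b=\mathbb E b_t$. The loss of [1] is

$$
L(x)=\|Ax-b\|_m+\rho\|x\|_1. \tag{2}
$$

RO-TD represents the norm as the maximum of $y^T(Ax-b)$ over the dual unit ball. It takes proximal steps in $x$ and projected steps in $y$. As observed in [1], both $A_tx$ and $A_t^Ty$ can be computed in $O(d)$ time.

> - $X_R=\{x\in\mathbb R^{2d}:\|x\|_1\le R\}$, and $u_+=\max(u,0)$.
> - Products, powers and scalar functions of vectors are entrywise. $\mathbf 1$ is the all-ones vector, and $\operatorname{clip}$ truncates each entry to $[-1,1]$.
> - $\mathbb E_t$ is expectation given the first $t$ samples.
> - $\kappa$ bounds the feature second-moment matrices (Assumption 2), and $\delta$ is a failure probability.
> - $C,c>0$ may change between occurrences. They depend only on $m$, and in lower bounds also on $\gamma$.
> - $\tilde O$ and $\tilde\Theta$ hide logarithms and constants depending on $m,\gamma,\eta$.

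*Figure 1: Notation.*

## 3 Exponential Weights and Martingale Inequalities

**Fact 1.** On a finite set $\mathcal V$, let $\pi_t(v)\propto\exp(-\alpha\sum_{s<t}l_s(v))$. For every distribution $\pi$,

$$
\sum_t\langle\pi_t-\pi,l_t\rangle\le\frac{\log|\mathcal V|}{\alpha}+\frac\alpha2\sum_t\|l_t\|_\infty^2.
$$

This is the exponential weights bound [16, Theorem 2.2], with Hoeffding's lemma applied to the range of each loss separately.

In the next three facts, sums are finite, $X_t$ are square-integrable scalar martingale differences, and $h,u,v>0$.

**Fact 2** [18, Theorem 2.1]. The probability that both $\sum_t(X_t^2+\mathbb E_{t-1}X_t^2)\le v$ and $|\sum_tX_t|\ge\sqrt{2vu}$ is at most $2e^{-u}$.

**Fact 3.** Let $Y_t$ be adapted $k\times k$ matrices with $0\preceq Y_t\preceq hI$. The probability that both $\sum_t\mathbb E_{t-1}Y_t\preceq vI$ and $\lambda_{\max}(\sum_tY_t)>2v+2hu$ is at most $ke^{-u}$.

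Indeed, the differences $Y_t-\mathbb E_{t-1}Y_t$ are at most $hI$, and on this event their predictable variation is at most $hvI$. The matrix Freedman inequality [19, Theorem 1.2] bounds the probability of a deviation $s$ by $k\exp(-s^2/(2hv+2hs/3))$. Take $s=v+2hu$.

**Fact 4.** The probability that $\max_t|X_t|\le h$, $\sum_t\mathbb E_{t-1}X_t^2\le v$ and $|\sum_tX_t|>3\sqrt{vu}+2hu$ all hold is at most $3e^{-u}$.

To see this, apply Fact 3 to $\min(X_t^2,h^2)$, and then Fact 2 with $3v+2h^2u$ in place of $v$.

## 4 Debiased Regularized Off-Policy TD-Learning

### 4.1 Estimating the Objective Function

Define the effective dimension

$$
D=\begin{cases}
d^{\,1-m/2}\min\{d,\kappa N\}^{m/2},&1\le m<2,\\
\min\{d,\ \kappa N,\ \sqrt{\kappa d}+\kappa\sqrt N\},&m\in\{2,4,6,\dots\},\\
\min\{d,\kappa N\},&\text{all other }m>2.
\end{cases} \tag{3}
$$

For $1\le\kappa\le d$ we have $\kappa\le D\le d$. With a sufficiently large constant $c_m\ge2$, depending only on $m$, set

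$$
\beta=2\eta+3,\quad B=\beta(1+R),\quad \ell=\log\frac{20m^2dN}{\delta},\quad \tau=8\sqrt{N\ell},\quad \sigma=c_m\ell^{3/2}D^{1/m}.
$$

The algorithm works with the scaled residuals $g_t=(A_tx_t-b_t)/(B\tau)$ and their sum $G_t=\sum_{s\le t}g_s$. The norm $\|G_t\|_m$ collects noise from all $2d$ coordinates. We replace it by an estimate $\hat S_t$, which also determines the next dual vector.

**Polynomial rule.** This rule is used when $m$ is even and $\sqrt{\kappa d}+\kappa\sqrt N\le\min\{d,\kappa N\}$. Let $P_t^{(0)}=\mathbf 1$, let $P_0^{(k)}=0$ for $1\le k\le m$, and set

$$
P_t^{(k)}=P_{t-1}^{(k)}+k\,g_tP_{t-1}^{(k-1)},\qquad
\hat S_t=\langle\mathbf 1,P_t^{(m)}\rangle_+^{1/m},\qquad
y_{t+1}=\frac{P_t^{(m-1)}}{(\hat S_t+\sigma)^{m-1}}. \tag{4}
$$

Thus $P_t^{(k)}$ is the expansion of $G_t^k$ with every term that repeats a sample deleted. Unlike in RO-TD, $y_t$ need not lie in the dual unit ball.

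**Threshold rule.** In all other cases, let $f(s)=\ell^{-1}\log(1+2e^{-2\ell}\cosh(\ell s))$, a smooth version of $(|s|-2)_+$. Set

$$
F(G)=\|f(G)\|_m,\qquad \hat S_t=F(G_t),\qquad y_{t+1}=\nabla F(G_t). \tag{5}
$$

### 4.2 Algorithm Design

The primal step is an exponentiated gradient update [17] that includes the $l_1$ penalty.

**Algorithm 1: Debiased RO-TD**

1. If $\rho>2\beta D^{1/m}$, replace $R$ by $0$. Set $x_1=y_1=H_0=0$ and $\alpha=1/(\beta\sigma\sqrt N)$.
2. For $t=1,\dots,N$:
   - Compute $g_t$ and $H_t=H_{t-1}+A_t^Ty_t$.
   - Compute $\hat S_t$ and $y_{t+1}$ by (4) or (5).
   - Set $x_{t+1}=-\dfrac{2R\sinh(\alpha H_t)}{e^{\alpha\rho t}+2\langle\mathbf 1,\cosh(\alpha H_t)\rangle}$.
3. Return $\bar x_N=N^{-1}\sum_{t\le N}x_t$ and the certificate $\hat L=B\tau(\hat S_N+\sigma)/N+\rho\|\bar x_N\|_1$.

For fixed $m$, the memory and the work per sample are $O(d)$.

### 4.3 Extension

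The certificate removes the need for a radius or a horizon. In epoch $j=1,2,\dots$, run Algorithm 1 successively with $R=1,2,4,\dots,2^j$. Each run uses $2^j$ fresh samples and failure probability $\delta4^{-j}$. After $t\ge4$ samples, report the output $\hat x_t$ with the smallest certificate in the last completed epoch. The cost per sample remains $O(d)$.

## 5 Convergence Analysis of Debiased RO-TD

**Assumption 1 (Sampling).** The triples $(\phi_t,r_t,\phi_t')$ are i.i.d., and $|r_t|\le1$.

**Assumption 2 (Basis Function).** $\|\phi_t\|_\infty,\|\phi_t'\|_\infty\le1$. For a known $\kappa\in[1,d]$, both $\mathbb E\phi_t\phi_t^T\preceq\kappa I$ and $\mathbb E\phi_t'\phi_t'^T\preceq\kappa I$.

The value $\kappa=d$ is always valid for such bounded features. No rank condition is imposed, and $Ax=b$ need not have a solution.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le m<\infty$, $\rho,R\ge0$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

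$$
L(\bar x_N)\le\hat L\le\min_{x\in X_R}L(x)+C\beta(1+R)\,\ell^3\,\frac{D^{1/m}}{\sqrt N}.
$$

**Corollary 1.** *Under the same assumptions, let $x^*$ minimize $L$ over $\mathbb R^{2d}$, and let $D_t$ be (3) with $N=t$. With probability at least $1-\delta$, for all $t\ge4$,*

$$
L(\hat x_t)-L(x^*)\le C\beta(1+\|x^*\|_1)\log^{7/2}(dt/\delta)\,\frac{D_t^{1/m}}{\sqrt t}.
$$

*Almost surely, this bound holds for all large $t$, and the distance from $\hat x_t$ to the set of minimizers tends to zero.*

**Theorem 2.** *Let $1\le m<\infty$, $0<\gamma<1$, $\eta>0$, $d\ge2$, $1\le\kappa\le d$ and $N\ge1$. There is a $\rho\ge0$, depending only on these parameters, with the following property. For every estimator $\hat x\in\mathbb R^{2d}$ based on $N$ samples, there is a finite-state problem satisfying Assumptions 1 and 2, with a global minimizer in $X_1$, on which*

$$
\mathbb E L(\hat x)-\min L\ \ge\ \frac{c}{\log^{m+7}(2d)}\,\frac{D^{1/m}}{\sqrt N}.
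$$

*For even $m$, the logarithmic factor can be omitted.*

**Proof.** See Sections A–C of the supplementary material for Theorem 1 and Corollary 1, and Section D for Theorem 2.

The excess loss of Algorithm 1 never exceeds $4BD^{1/m}$, by step 1 and (7) below. Taking $\delta=1/(2N)$ therefore gives Theorem 1 in expectation. Hence the minimax expected excess loss on $X_1$, in the worst case over $\rho$, is $\tilde\Theta(D^{1/m}/\sqrt N)$.

## 6 Comparison with Earlier Rates

Corollary 1 gives the new algorithm the convergence guarantee of [1, Proposition 1], with a rate and without compactness or full-rank assumptions. The setting of [1] also allows rewards with merely bounded variance, arbitrary compact convex constraints, and $m=\infty$. We do not treat those cases.

Since $D\le d$, Theorem 1 is never worse than the rate $d^{1/m}/\sqrt N$, up to logarithms. Table 1 illustrates the gain.

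| | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| $N=d$, earlier bound | $1$ | $d^{-1/6}$ | $d^{-1/4}$ |
| $N=d$, Theorems 1 and 2 | $d^{-1/4}$ | $d^{-1/6}$ | $d^{-3/8}$ |
| $N=d^{2/3}$, earlier bound | $d^{1/6}$ | $1$ | $d^{-1/12}$ |
| $N=d^{2/3}$, Theorems 1 and 2 | $d^{-1/12}$ | $d^{-1/9}$ | $d^{-5/24}$ |

*Table 1: Excess loss for $\kappa=R=1$ and the worst-case $\rho$, up to logarithms.*

For $m=2$ and $\kappa=R=1$, accuracy $\varepsilon$ is reached with $\tilde O(\min\{d\varepsilon^{-2},\ \sqrt d\,\varepsilon^{-2}+\varepsilon^{-4}\})$ samples, compared with $\tilde O(d\varepsilon^{-2})$ before. The gain is a high-dimensional effect. Once $N\ge(d/\kappa)^2$, we have $D=d$ for every $m$, and Theorem 2 shows that the earlier rate is nearly optimal.

## 7 Conclusions

For bounded i.i.d. data and a known $\kappa$, a one-pass, linear-time method minimizes the RO-TD loss on the unit $l_1$ ball at the minimax rate, up to logarithms and in the worst case over $\rho$. Even exponents admit faster rates because the residual norm can then be debiased by a polynomial recursion. We have not optimized the constants or logarithms. Adaptation to an unknown $\kappa$, the sharp dependence on prescribed values of $\rho$ and $R$, and eligibility traces remain for future work.

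---

# Supplementary Material

## A Proofs of Theorem 1 and Corollary 1

Put $M_t=[A_t,-b_t]/\beta$, $M=\mathbb EM_t$ and $z(x)=[x;1]/(1+R)$. Then $A_tx-b_t=BM_tz(x)$, and $\|z(x)\|_1\le1$ on $X_R$. For $y=[y';y'']$, equation (1) gives

$$
\beta\|M_t^Ty\|_\infty\le2\eta|\phi_t^Ty'|+2|\phi_t^Ty''|+|\phi_t'^Ty''|.
$$

Consequently

$$
\|M_t^Ty\|_\infty\le\|y\|_1,\qquad \mathbb E\|M_t^Ty\|_\infty^2\le\kappa\|y\|_2^2. \tag{6}
$$

For $\|z\|_1\le1$, it follows that $\|M_tz\|_\infty\le1$, $\mathbb E(M_tz)(M_tz)^T\preceq\kappa I$ and $\|Mz\|_2^2\le\kappa$. Thus $\|Mz\|_m^m$ is at most $\kappa$ if $m\ge2$, and at most $(2d)^{1-m/2}\kappa^{m/2}$ if $m<2$. In both cases

$$
\|Mz\|_m\le2D^{1/m}. \tag{7}
$$

In particular, $0$ is a global minimizer of $L$ when $\rho>2\beta D^{1/m}$. This justifies step 1 of the algorithm.

Write $z_t=z(x_t)$ and

$$
a_t=\mathbb E_{t-1}g_t=Mz_t/\tau,\qquad \xi_t=g_t-a_t,\qquad \mu_t=\sum_{s\le t}a_s,\qquad S_t=\|\mu_t\|_m.
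$$

Then

$$
\|\xi_t\|_\infty\le2/\tau,\qquad \|\mu_t\|_2^2\le\kappa N/64,\qquad B\tau S_N=N\|A\bar x_N-b\|_m. \tag{8}
$$

Finally, let $\Gamma_t=\|M_t^Ty_t\|_\infty$. The next lemma is proved in Sections B and C.

**Lemma 1.** *Let $x_t\in X_R$ be any predictable sequence. If $c_m$ is large enough, then with probability at least $1-\delta/2$, for all $t\le N$:*

- *(a) $|\hat S_N-S_N|\le\sigma$ and $S_N\le\sum_{s\le N}y_s^Tg_s+C\ell\sigma$;*
- *(b) $y_t^TMz\le\|Mz\|_m+\sigma/\sqrt N$ whenever $\|z\|_1\le1$;*
- *(c) $\Gamma_t\le C\sigma\sqrt N$ and $\mathbb E_{t-1}\Gamma_t^2\le C\sigma^2$.*

**Proof of Theorem 1.** Fix a minimizer $x^\circ$ of $L$ on $X_R$, and work on the event of Lemma 1. Apply Fact 3 to $\Gamma_t^2$ truncated at the level given by (c), and Fact 4 to $y_t^T(M_t-M)z(x^\circ)$. Outside a further event of probability $4e^{-\ell}\le\delta/2$,

$$
\sum_t\Gamma_t^2\le C\ell N\sigma^2,\qquad \sum_ty_t^T(M_t-M)z(x^\circ)\le C\ell\sigma\sqrt N. \tag{9}
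$$

Let $\mathcal V$ consist of $0$ and the $4d$ signed coordinate vectors, and let $l_t(v)=y_t^TA_tv+\rho\|v\|_1$. With $\pi_t$ as in Fact 1, the algorithm plays $x_t=R\sum_v\pi_t(v)v$. Hence $\|x_t\|_1\le R\sum_v\pi_t(v)\|v\|_1$. The point $x^\circ$ has a representation of the same form in which this inequality is an equality.

Either $R=0$ or $\rho\le\beta\sigma$. In the latter case $\|l_t\|_\infty\le\beta(\Gamma_t+\sigma)$. So Fact 1 and (9) give, in both cases,

$$
\sum_t\big[y_t^TA_t(x_t-x^\circ)+\rho\|x_t\|_1-\rho\|x^\circ\|_1\big]\le CB\ell\sigma\sqrt N. \tag{10}
$$

Using first (8) and (a), then (10), and finally (9) and (b),

$$
\begin{aligned}
NL(\bar x_N)&\le\sum_t\big[y_t^T(A_tx_t-b_t)+\rho\|x_t\|_1\big]+CB\tau\ell\sigma\\
&\le\sum_t\big[y_t^T(A_tx^\circ-b_t)+\rho\|x^\circ\|_1\big]+CB\tau\ell\sigma\\
&\le NL(x^\circ)+CB\tau\ell\sigma.
\end{aligned}
$$

Part (a) also gives $0\le\hat L-L(\bar x_N)\le2B\tau\sigma/N$. Substituting $\tau$ and $\sigma$ completes the proof. ∎

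**Proof of Corollary 1.** If $\rho>0$, then $L$ is coercive. If $\rho=0$, it is invariant along $\ker A$ and coercive on the orthogonal complement. So minimizers exist, and every minimizing sequence approaches the set of minimizers.

The failure probabilities of the runs sum to $\delta\sum_{j\ge1}(j+1)4^{-j}<\delta$. By Borel–Cantelli, almost surely only finitely many runs fail.

Let $j$ be the last completed epoch, so that $2^j\le t\le(j+2)2^{j+2}$, and suppose that all its runs succeed. Then $L(\hat x_t)$ is at most every certificate of that epoch. If $\|x^*\|_1\le2^j$, use the smallest radius containing $x^*$, which is at most $1+2\|x^*\|_1$. Otherwise use $R=1$, and note from (7) that

$$
L(0)-L(x^*)\le2\beta D_t^{1/m}\le2\beta\|x^*\|_1D_t^{1/m}2^{-j/2}.
$$

In both cases Theorem 1 gives the claim, because $D_t$ is nondecreasing and $2^j\ge ct/\log t$. ∎

## B Proof of Lemma 1 for the Threshold Rule

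Here $D\ge\min\{d,\kappa N\}$. By (8) and Azuma's inequality, $\max_t\|G_t-\mu_t\|_\infty\le1/2$ except with probability $4dNe^{-2\ell}\le\delta/2$. We work on this event.

Let $p=1-e^{-\ell f}$. Direct calculation gives

$$
f(s)\ge(|s|-2)_+,\qquad |f'|\le p\le\min(1,\ell f),\qquad f''=\ell(p-f'^2)\le\ell p.
$$

Also $f(s),p(s)\le2e^{-\ell}\le1/(2d)$ for $|s|\le1$.

We have $\nabla F=F^{1-m}f^{m-1}f'$. Hölder's inequality gives $\langle\nabla F,v\rangle\le\|v\|_m$, which proves (b). It also gives $\|\nabla F(G)\|_1\le\|p(G)\|_m$. Dropping a nonpositive term of the Hessian and using $f'^2\le\ell fp$,

$$
\begin{aligned}
g^T\nabla^2F(G)g&\le F^{1-m}\sum_j\big[(m-1)f^{m-2}f'^2+f^{m-1}f''\big](G_j)\,g_j^2\\
&\le m\ell\,\|p(G)\|_m\|g\|_\infty^2.
\end{aligned}
$$

Every $G$ on the segment $[G_{t-1},G_t]$ satisfies $\|G-\mu_{t-1}\|_\infty\le3/4$. By (8), at most $\min\{2d,\kappa N\}$ of its entries exceed $1$ in magnitude. Hence $\|p(G)\|_m^m\le3D$. In particular $\Gamma_t\le\|y_t\|_1\le(3D)^{1/m}$, and (c) follows because $y_t$ is predictable.

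Since $F(0)\le1$ and $N\ell/\tau^2=1/64$, Taylor's theorem gives

$$
F(G_N)\le\sum_ty_t^Tg_t+CD^{1/m}.
$$

The properties of $f$ also imply, entrywise,

$$
|\mu_N|-\min(|\mu_N|,3)\le f(G_N)\le|\mu_N|+1/(2d).
$$

The vector $v=\min(|\mu_N|,3)$ has $\|v\|_2^2\le18\min\{d,\kappa N\}$. Use $\|v\|_m^m\le3^{m-2}\|v\|_2^2$ for $m\ge2$, and $\|v\|_m^m\le(2d)^{1-m/2}\|v\|_2^m$ for $m<2$. Both give $\|v\|_m^m\le CD$. Therefore $|F(G_N)-S_N|\le CD^{1/m}$, and (a) follows. ∎

## C Proof of Lemma 1 for the Polynomial Rule

Now $m$ is even and $D=\sqrt{\kappa d}+\kappa\sqrt N\le\kappa N$. In particular,

$$
d\le\kappa N^2,\qquad d/N\le\sqrt{\kappa d}\le D. \tag{11}
$$

Put $\epsilon=(\ell^{3/2}D)^{1/m}$ and $\epsilon_1=\ell^{3/2}D^{1/m}$, so that $\ell\epsilon^m\le\epsilon_1^m$ and $\sigma=c_m\epsilon_1$.

### C.1 A Uniform Bound for Vector Martingales

The drift $\mu_t$ depends on the noise through the iterates. We therefore need a bound that holds for all possible drifts at once.

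**Lemma 2.** *Let $W=\sum_{s\le t}\zeta_s$, where $t\le N$ and the $\zeta_s\in\mathbb R^{2d}$ are martingale differences with*

$$
\|\zeta_s\|_\infty\le4/\tau,\qquad \mathbb E_{s-1}\zeta_s\zeta_s^T\preceq(\kappa/N)I.
$$

*Let $K$ be the convex hull of at most $4d+2$ fixed vectors and their negatives, all of Euclidean norm at most $\sqrt{\kappa N}$. With probability at least $1-6mde^{-\ell}$, we have $\|W\|_\infty\le1$ and*

$$
|\langle v_1\cdots v_k,W\rangle|\le C\epsilon^{m-k}\prod_{i=1}^k(\|v_i\|_m+\epsilon) \tag{12}
$$

*for all $1\le k\le m-1$ and $v_1,\dots,v_k\in K$.*

**Proof.** Azuma's inequality gives $\|W\|_\infty\le1$ except with probability $4de^{-2\ell}\le e^{-\ell}$.

Let $V=3\kappa+d/N$, so that $\sqrt{\kappa NV}\le2D$. By Fact 3 with $h=d/(2N\ell)$, the event

$$
\mathcal G=\Big\{\sum_s\big(\zeta_s\zeta_s^T+\mathbb E_{s-1}\zeta_s\zeta_s^T\big)\preceq VI\Big\}
$$

fails with probability at most $2de^{-\ell}$. On $\mathcal G$, Cauchy–Schwarz gives $\|W\|_2\le\sqrt{NV}$. For each fixed $v$, Fact 2 gives

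$$
\Pr\big(\mathcal G,\ |\langle v,W\rangle|>\|v\|_2\sqrt{2Vu}\big)\le2e^{-u}. \tag{13}
$$

We chain over Maurey's nets [20]. Let $\mathcal N_j$ be the set of averages of $4^j$ signed generators of $K$, with repetition allowed. Then $|\mathcal N_j|\le e^{4^j\ell}$. Sampling generators independently shows that each $v\in K$ has a point $v^{[j]}\in\mathcal N_j$ within Euclidean distance $2^{-j}\sqrt{\kappa N}$. Set $v^{[-1]}=0$.

For $\mathbf v=(v_1,\dots,v_k)$, let $\Lambda(\mathbf v)=\prod_i\operatorname{clip}(v_i)$. Then $\Lambda(0)=0$ and $\|\Lambda(\mathbf v)-\Lambda(\mathbf v')\|_2\le\sum_i\|v_i-v_i'\|_2$. For each $k$, there are at most $e^{2m4^j\ell}$ increments $\Lambda(\mathbf v^{[j]})-\Lambda(\mathbf v^{[j-1]})$. Each has Euclidean norm at most $3m2^{-j}\sqrt{\kappa N}$.

Apply (13) to these increments with $u=(2m+1)4^j\ell$. The total failure probability over $j$ and $k$ is at most $4me^{-\ell}$. Outside this event, on $\mathcal G$, every increment has inner product with $W$ of magnitude at most $C\sqrt\ell D$.

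Stop at $j=\lceil\log_2\sqrt N\rceil\le C\ell$. The remainder contributes at most $m2^{-j}\sqrt{\kappa N}\sqrt{NV}\le2mD$. Hence

$$
\sup_{\mathbf v\in K^k}|\langle\Lambda(\mathbf v),W\rangle|\le C\ell^{3/2}D=C\epsilon^m.
$$

To prove (12), multiply each $v_i$ by $\epsilon/(\|v_i\|_m+\epsilon)$, which keeps it in $K$. It then suffices to prove the bound $C\epsilon^m$ when all $\|v_i\|_m\le\epsilon$. The set $J$ of coordinates where some $|v_i|$ exceeds $1$ has size at most $m\epsilon^m$. Off $J$, clipping has no effect. On $J$, it changes the inner product by at most

$$
\sum_{j\in J}\prod_i|v_{i,j}|\le|J|^{1-k/m}\epsilon^k\le m\epsilon^m,
$$

by $\|W\|_\infty\le1$ and Hölder's inequality. ∎

### C.2 Separating Drift from Noise

Define vectors $Z_t^{(k)}$ by the entrywise formal power series

$$
\sum_{k\ge0}Z_t^{(k)}u^k=\prod_{s\le t}\frac{1+ug_s}{1+ua_s}. \tag{14}
$$

Then $Z_t^{(0)}=\mathbf 1$. Each factor equals $1+u\xi_s/(1+ua_s)$, so

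$$
Z_t^{(k)}-Z_{t-1}^{(k)}=\xi_t\sum_{i=0}^{k-1}(-a_t)^iZ_{t-1}^{(k-1-i)}. \tag{15}
$$

Define $W_t^{(k)}$ by the same recursion and initial values, with $\operatorname{clip}(W_{t-1}^{(k-1-i)})$ on the right side. Each increment is $\xi_t$ times a predictable vector with entries in $[-2,2]$. So $W_t^{(k)}$ satisfies the hypotheses of Lemma 2 for $1\le k\le m$.

Let $K_t$ be generated by the columns of $\sqrt NM$ and of $M_{t+1}/\sqrt{2N}$, using one additional independent sample for $t=N$. By (11), these columns have Euclidean norm at most $\sqrt{\kappa N}$. Since $M_{t+1}$ is independent of the first $t$ samples, we may condition on it and apply Lemma 2 to $W_t^{(k)}$ and $K_t$.

Except with probability $6m^2dNe^{-\ell}$, the lemma's conclusions hold for all $t\le N$ and $1\le k\le m$. On this event clipping never acts, so $Z_t^{(k)}=W_t^{(k)}$ and $\|Z_t^{(k)}\|_\infty\le1$.

The set $K_t$ contains $\mu_t$, $a_{t+1}$ and $\xi_{t+1}$, because their coefficients in the generators have $l_1$ norm at most one. The vectors $a_{t+1}$, $\xi_{t+1}$ and the columns of $M_{t+1}/\sqrt{2N}$ have entries of magnitude at most $(2N)^{-1/2}$. By (11), each such vector $v$ satisfies

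$$
\|v\|_m^m\le d/N\le\epsilon^m. \tag{16}
$$

Consider the scalar martingale $\langle\mathbf 1,W_t^{(m)}\rangle$. On our event, its increments are at most $C\epsilon^m$ in magnitude. For the terms $i\le m-2$ of (15), this follows from (12) and (16). For $i=m-1$, it follows from Hölder's inequality and (16). The predictable variation is at most $2\kappa d\le2D^2$. By Fact 4, outside a further event of probability $3Ne^{-\ell}$,

$$
|\langle\mathbf 1,Z_t^{(m)}\rangle|\le C\ell\epsilon^m\le C\epsilon_1^m\qquad(t\le N). \tag{17}
$$

The total failure probability is at most $\delta/2$. The rest of the proof is deterministic.

Let $\bar P_t^{(i)}$ be defined like $P_t^{(i)}$, with $a_s$ in place of $g_s$. Since $\sum_kP_t^{(k)}u^k/k!=\prod_{s\le t}(1+ug_s)$, equation (14) gives

$$
P_t^{(k)}=\sum_{i=0}^k\frac{k!}{i!}\bar P_t^{(i)}Z_t^{(k-i)}.
$$

Put $Q_t=\sum_{s\le t}a_s^2$. Its entries lie in $[0,1]$ and sum to at most $\kappa\le\epsilon^m$. So $\|Q_t\|_r\le\epsilon^{m/r}$ for all $r\ge1$.

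By Newton's identities, $\bar P_t^{(i)}-\mu_t^i$ is a linear combination of products of power sums $\sum_sa_s^r$ of total degree $i$. The coefficients depend only on $i$. Each product contains a power sum with $r\ge2$, and every such power sum is at most $Q_t\le1$ in magnitude. Therefore, for $1\le k\le m$, entrywise,

$$
\Big|P_t^{(k)}-\mu_t^k-\sum_{i=0}^{k-1}\frac{k!}{i!}\mu_t^iZ_t^{(k-i)}\Big|\le CQ_t(1+|\mu_t|^{k-1}). \tag{18}
$$

### C.3 Accuracy of the Norm Estimate

Let $U_t=\langle\mathbf 1,P_t^{(m)}\rangle$. Since $m$ is even, $\langle\mathbf 1,\mu_t^m\rangle=S_t^m$. Sum (18) over coordinates with $k=m$. Use (17) for $i=0$, (12) for $i\ge1$, and Hölder's inequality for the right side. This yields

$$
|U_t-S_t^m|\le C\epsilon_1(S_t+\epsilon_1)^{m-1}.
$$

In particular $U_t\ge-C\epsilon_1^m$. If $S_t\le\epsilon_1$, the bound gives $\hat S_t\le C\epsilon_1$. Otherwise, use $|\hat S_t-S_t|S_t^{m-1}\le|U_t-S_t^m|$. In both cases

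$$
|\hat S_t-S_t|\le C\epsilon_1. \tag{19}
$$

Next, pair (18) for $k=m-1$ with any $v\in K_t$. The right side contributes at most $C\|v\|_m(\epsilon^{m-1}+\epsilon S_t^{m-2})$. Applying (12) to the terms $\langle v\mu_t^i,Z_t^{(m-1-i)}\rangle$,

$$
\begin{aligned}
|\langle P_t^{(m-1)},v\rangle|&\le S_t^{m-1}\|v\|_m+C\epsilon(S_t+\epsilon)^{m-2}(\|v\|_m+\epsilon)\\
&\le(S_t+C\epsilon)^{m-1}(\|v\|_m+\epsilon).
\end{aligned} \tag{20}
$$

The constants in (19) and (20) are valid for every predictable sequence $x_t$, so they do not depend on $c_m$. Choose $c_m$ so large that $|\hat S_t-S_t|\le\sigma$ and $\lambda_t:=\hat S_t+\sigma\ge S_t+C\epsilon$, with $C\ge1$ from (20). Then

$$
|\langle y_{t+1},v\rangle|\le\|v\|_m+\epsilon\qquad(v\in K_t). \tag{21}
$$

### C.4 Completion of the Proof

**Part (b).** Take $v=\sqrt NMz$ in (21).

**Part (c).** Taking $v$ to be a column of $M_{t+1}/\sqrt{2N}$ and using (16) gives $\Gamma_{t+1}\le2\epsilon\sqrt{2N}$.

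For the second moment, (18) gives $|y_{t+1}|\le C((1+|\mu_t|)/\lambda_t)^{m-1}$ entrywise. Let $J=\{j:|\mu_{t,j}|>\lambda_t/\epsilon\}$, so that $|J|\le\epsilon^m$. Recall that $\lambda_t/\epsilon\ge1$. By Hölder's inequality, the part of $y_{t+1}$ on $J$ has $l_1$ norm at most $C|J|^{1/m}\le C\epsilon$. The entries off $J$ are at most $C\epsilon^{1-m}$ in magnitude. Applying the two bounds in (6) to these two parts,

$$
\mathbb E_t\Gamma_{t+1}^2\le C\epsilon^2+C\kappa d\,\epsilon^{2-2m}\le C\epsilon^2.
$$

**Part (a).** The first claim is proved above. For the second, define the concave function

$$
\Psi(u)=\int_0^u\frac{dv}{m(v_+^{1/m}+\sigma)^{m-1}},\qquad u\in\mathbb R.
$$

By (4), $U_t-U_{t-1}=m\langle P_{t-1}^{(m-1)},g_t\rangle$. Hence

$$
y_t^Tg_t=\Psi'(U_{t-1})(U_t-U_{t-1})\ge\Psi(U_t)-\Psi(U_{t-1}),
$$

and so $\sum_ty_t^Tg_t\ge\Psi(U_N)$.

If $U_N<0$, then $S_N\le\sigma$ and $\Psi(U_N)=U_N/(m\sigma^{m-1})\ge-C\sigma$. If $U_N\ge0$, Bernoulli's inequality gives

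$$
\Psi(U_N)=\int_0^{\hat S_N}\Big(\frac s{s+\sigma}\Big)^{m-1}ds\ge\hat S_N-(m-1)\sigma\log(1+\hat S_N/\sigma).
$$

Since $S_N\le\sqrt{\kappa N}$, the right side is at least $S_N-C\ell\sigma$. Part (a) follows in both cases. ∎

## D Proof of Theorem 2

We combine Assouad's method [21], a sparse detection prior [22], and moment matching [11].

### D.1 The Instances

Let $q=\lceil\kappa/2\rceil$ and $d'=\lfloor(d-1)/q\rfloor\ge1$. Then $\kappa/2\le q\le\kappa$ and $d/4\le qd'\le d$. Fix $k\le d'$, $a\le\gamma/(8\sqrt N)$ and $\nu\in[-a,a]^k$.

A sampled state is a pair $(s,\omega)$. Here $s$ is a uniform sign, and $\omega\in\{\pm1\}^k$ is independent of $s$, with independent coordinates and mean $\nu$. The reward is $\gamma s$. The vector $\phi$ contains $q$ copies of $s\omega/2$. Its other entries, including a distinguished entry indexed by $0$, are zero.

The successor is determined by $s$. It has features $\phi'=0$ in Section D.2, and $\phi'=-se_0$ afterwards, where $e_0$ is the coordinate vector of the distinguished entry. Only the sampling distribution depends on $\nu$.

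Put $\Omega=\mathbb E\omega\omega^T=\operatorname{diag}(1-\nu^2)+\nu\nu^T$. If $\|\nu\|_2\le1$, then $\Omega\preceq2I$, and Assumptions 1 and 2 hold. Let $\tilde\theta,\tilde w\in\mathbb R^k$ be the sums of $\theta,w$ over the $q$ copies.

Suppose that $\nu_j$ has prior $\Pi$. The $N$ observations of $\omega_j$ then have density $\mathbb E_\Pi\prod_t(1+\nu_j\omega_{t,j})$ with respect to the uniform law. By orthonormality of monomials in uniform signs, the squared $L^2$ distance between the densities for two priors is

$$
\sum_{r=1}^N\binom Nr\big(\mathbb E_\Pi\nu_j^r-\mathbb E_{\Pi'}\nu_j^r\big)^2. \tag{22}
$$

If the moments of order below $h$ agree, (22) is at most $4\sum_{r\ge h}64^{-r}$. The total variation distance is then at most $2\cdot8^{-h}$.

### D.2 Estimating Coefficients

Take $\phi'=0$, $\rho=0$, $k=\min\{d',\lfloor\sqrt N\rfloor\}$ and $a=\gamma/(8\sqrt N)$. Draw $\nu$ uniformly from $\{\pm a\}^k$.

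The lower block of $Ax-b$ contains $q$ copies of $(\Omega\tilde\theta-2\gamma\nu)/4$. The loss vanishes when $w=0$ and

$$
\tilde\theta=\tilde\theta^*:=\frac{2\gamma\nu}{1+(k-1)a^2}.
$$

Such a point exists in $X_1$, since $2ka\le1$.

For every $v$, Hölder's inequality gives $\|\Omega v\|_m\ge(1-a^2-ka^2)\|v\|_m\ge\|v\|_m/2$. Each entry of $\tilde\theta^*$ has the sign of $\nu_j$ and magnitude at least $\gamma a$. If $\tilde\theta$ has $H$ incorrect signs, then

$$
L(x)\ge\gamma a(qH)^{1/m}/8\ge\gamma a(qk)^{1/m}H/(8k).
$$

By (22) with $h=1$, any estimator gets each sign wrong with probability at least $3/8$. Its expected excess loss on some instance is therefore at least

$$
c\,\big(q\min\{d',\sqrt N\}\big)^{1/m}/\sqrt N. \tag{23}
$$

### D.3 Reducing Feature Selection to Testing

Now take $\phi'=-se_0$. For $\lambda>0$, call $\nu$ *admissible* if $\nu=0$, or if

$$
\nu\ne0,\qquad\|\nu\|_2\le1,\qquad\|\nu\|_m\le8\lambda,\qquad\gamma\lambda\|\nu\|_m^{m-1}\ge a^{m-1}.
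$$

**Lemma 3.** *Suppose that two priors on $\nu$ induce sample laws at total variation distance at most $1/4$. Suppose that they put mass at least $7/8$ on admissible vectors with $\|\nu\|_m\le\lambda-\Delta$ and $\|\nu\|_m\ge\lambda+\Delta$, respectively. Let $c_0=\gamma q^{1/m}(1+\eta^m)^{1/m}/2$ and $\rho=c_0\lambda$. Then every estimator has expected excess loss at least $c_0\Delta/8$ on some admissible instance. Every admissible instance has a global minimizer in $X_1$.*

**Proof.** By (1), $Ax-b$ contains $q$ copies of each of

$$
\tfrac\eta4\big[\Omega(\tilde w+\tilde\theta)-2\gamma(1-\theta_0)\nu\big],\qquad \tfrac14\big[\Omega\tilde\theta-2\gamma(1-\theta_0)\nu\big].
$$

Its other entries vanish when $w=0$.

For admissible $\nu\ne0$, let $y=\operatorname{sign}(\nu)(|\nu|/\|\nu\|_m)^{m-1}$. This vector has dual norm one, $y^T\nu=\|\nu\|_m$, and

$$
\|\Omega y\|_\infty\le(a/\|\nu\|_m)^{m-1}+a\|\nu\|_m\le2\gamma\lambda.
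$$

Hence $\|\Omega v-u\nu\|_m\ge|u|\|\nu\|_m-2\gamma\lambda\|v\|_1$ for all vectors $v$ and scalars $u$. This also holds trivially for $\nu=0$.

Both $\|\tilde w+\tilde\theta\|_1$ and $\|\tilde\theta\|_1$ are at most $\|x\|_1-|\theta_0|$. It follows that

$$
L(x)\ge c_0\big(|1-\theta_0|\,\|\nu\|_m+\lambda|\theta_0|\big),
$$

with equality when all entries other than $\theta_0$ vanish. So the minimum is $c_0\min\{\|\nu\|_m,\lambda\}$, attained in $X_1$ with $\theta_0\in\{0,1\}$.

Use the event $\hat\theta_0>1/2$ as a test for the second prior. On the stated admissible sets, an error costs at least $c_0\Delta/2$. The two error probabilities sum to at least $3/4$, and to at least $1/2$ after restriction to these sets. Some instance in these sets therefore has error probability at least $1/4$. ∎

### D.4 Even Exponents

Let $k_0=\min\{N,\sqrt{d'}\}$. We first prove the lower bound $c(qk_0)^{1/m}/\sqrt N$. If $k_0\le C\sqrt N$, it follows from (23). So assume that $k_0>C\sqrt N$ for a large constant $C$.

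Take $k=d'$ and $a=\gamma/(8\sqrt N)$. The first prior is $\nu=0$. Under the second, each $\nu_j$ independently equals $a$ with probability $k_0/d'$, and is zero otherwise. By (22), the $\chi^2$ divergence per coordinate is at most $(k_0/d')^2/63\le1/(63d')$. The joint divergence is at most $e^{1/63}-1$, so the total variation distance is below $1/4$.

By Chebyshev's inequality, the support size lies in $[k_0/2,2k_0]$ with probability at least $7/8$. Put $\lambda=\Delta=\frac a2(k_0/2)^{1/m}$. On this event, $\|\nu\|_2\le1$ and $2\lambda\le\|\nu\|_m\le8\lambda$. Also $\gamma\lambda^m\ge a^{m-1}$, because $k_0a$ is large. Lemma 3 gives the claimed bound.

For even $m$, considering $d'\le N$ and $d'>N$ separately shows that

$$
D\le Cq\max\big\{\min(d',\sqrt N),\ \min(N,\sqrt{d'})\big\}.
$$

The larger of our two lower bounds proves Theorem 2 for even $m$.

### D.5 Non-Even Exponents

Take $k=d'$ if $m<2$, and $k=\min\{d',N\}$ if $m>2$. Let $a=\gamma/(8\sqrt{\max\{N,k\}})$. Then $ka^2\le1$ and

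$$
(qk)^{1/m}a\ge cD^{1/m}/\sqrt N. \tag{24}
$$

Let $h$ be the least even integer exceeding $m+2+\log(2d)$. Let $T$ be the sum, and $\chi$ the product, of $h$ independent uniform signs. Under the two priors, the $\nu_j$ are independent copies of $aT/h$ conditioned on $\chi=1$ and on $\chi=-1$, respectively.

Since $\mathbb E[T^r\chi]=0$ for integers $0\le r<h$, the moments below order $h$ agree. By (22), the sample laws are within total variation distance $2k8^{-h}\le1/4$.

The absolute moments of order $m$ do differ. Let $p$ be the Taylor polynomial of cosine of degree $2\lfloor m/2\rfloor$. Because $m$ is not even, the integral

$$
I_m=\int_0^\infty(\cos u-p(u))\,u^{-m-1}du
$$

converges. It is nonzero because $\cos u-p(u)$ has constant sign. Replacing $u$ by $uT$ inside $\cos u-p(u)$ multiplies the integral by $|T|^m$.

We have $\mathbb E[\chi p(uT)]=0$ and $\mathbb E[\chi\cos(uT)]=(-1)^{h/2}\sin^hu$. Therefore

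$$
\big|\mathbb E[\chi|T|^m]\big|=|I_m|^{-1}\int_0^\infty\sin^h(u)\,u^{-m-1}du\ge c/\sqrt h.
$$

The last step uses $\sin^hu\ge1/2$ for $|u-\pi/2|\le h^{-1/2}$.

Let $p_\pm=\mathbb E[|T/h|^m\mid\chi=\pm1]$. Under either condition $\mathbb ET^2=h$, so $T\ne0$ with probability at least $1/h$. Thus, for some $\vartheta=ch^{-m-1}\le1$,

$$
p_+\ge\vartheta,\qquad p_-\ge\vartheta,\qquad|p_+-p_-|\ge\vartheta.
$$

**Case 1: $\gamma ka\ge32\vartheta^{-2}$.** By Chebyshev's inequality, $\|\nu\|_m^m/(ka^m)$ is within $\vartheta/4$ of its mean $p_\pm$ with probability at least $7/8$. Define $\lambda^m=ka^m(p_++p_-)/2$. On this event,

$$
ka^m\vartheta/2\le\|\nu\|_m^m\le2\lambda^m,\qquad \gamma\lambda\|\nu\|_m^{m-1}\ge\gamma ka^m\vartheta/2\ge a^{m-1},
$$

so $\nu$ is admissible. Moreover, $\|\nu\|_m^m$ differs from $\lambda^m$ by at least $ka^m\vartheta/4$, with opposite signs under the two priors. Both quantities are at most $ka^m$. By the mean value theorem, Lemma 3 applies with $\Delta=k^{1/m}a\vartheta/(4m)$. It gives the lower bound $c\vartheta(qk)^{1/m}a$.

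**Case 2: $\gamma ka<32\vartheta^{-2}$.** Then $k\le C\vartheta^{-2}\sqrt{\max\{N,k\}}$, so $k\le C\vartheta^{-4}\min\{d',\sqrt N\}$. Now (23) gives the lower bound $c\vartheta^{4/m}(qk)^{1/m}a$.

Both $\vartheta$ and $\vartheta^{4/m}$ are at least $c\log^{-(m+7)}(2d)$. Together with (24), this proves Theorem 2. ∎
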